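# A MAXIMUM PRINCIPLE FOR DISCREPANCY CURVES AND ITS FAILURE FOR DISCREPANCY SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the multi-parameter discrepancy principle can give a worse order of accuracy than all the single-parameter Tikhonov methods it combines. We consider injective linear problems in Hilbert spaces, a discrepancy constant $c>1$, and strictly positive quadratic penalties, one of which is the squared norm of the space. No link condition is imposed. For two parameters the answer is negative: a worst-case rate $\delta^\nu$, $0<\nu\le 1/2$, shared by the ends of the discrepancy curve holds on the whole curve. For three or more parameters the answer is positive. If the solution lies in the domains of the $p$-th powers of the penalizing operators, $p\ge1$, a common rate $\delta^\nu$ guarantees the rate $\delta^{\theta\nu}$ with $\theta=\min\{1-1/p,1/2\}$, and no larger $\theta$ works for all problems and rates. Finally, for $0<p<1$ three convergent methods can combine into a divergent one.

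## 1. Introduction

When a Tikhonov functional contains several penalties, the discrepancy principle no longer determines the regularization parameters. It leaves a curve or a surface of possible choices, whose vertices are the single-parameter methods. Lu and Pereverzev [10] proved that under link and source conditions in Hilbert scales all these choices are order optimal. Their estimate has the same form for two penalties and for any larger number.

One of the motivations in [10], however, is the use of penalizing operators for which no link condition is known. In their experiments the combined scheme behaves like the best of its single-parameter components. This raises a more basic question: is a point of the discrepancy surface at least as good, in order, as the *worst* component? If so, one could solve the discrepancy equation in any convenient way once each penalty is known to work separately.

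We are not aware of an answer in the literature. Discrepancy curves are studied further in [11], and rules for selecting the parameters are proposed in [3, 4, 9]. The convergence rates in [5, 8, 9] require source conditions or variational inequalities for every penalty, or for all convex combinations of the penalties. Here the hypothesis is the accuracy of the single-parameter methods itself, whatever its cause. The closest geometric antecedent is the work of Chamberlain and Leamer [1] on matrix weighted averages of two vectors. Such an average is confined to an ellipsoid when one weight is fixed, but can lie essentially anywhere when both are arbitrary.

The answer depends on the number of parameters. In Section 2 we prove that the ends of a two-parameter discrepancy curve control the whole curve, with no smoothness assumption on the solution. In Section 3 we give a bound for any number of parameters, in which at least half of the convergence exponent is lost. In Section 4 we show that this loss is unavoidable in general. For a suitably constructed compact operator it occurs with a trigonometric polynomial as the solution and with the identity, the first derivative and the second derivative as penalizing operators. These are the penalties used, in discrete form, in the three-parameter experiments of [10]. A second example treats solutions of low smoothness and exhibits divergence.

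## 2. Maximum principle for the discrepancy curve

Let $X,Y$ be real Hilbert spaces, let $A:X\to Y$ be bounded, linear and injective, and let $y=Ax^\dagger\ne0$. Fix $c>1$. We call data $y^\delta$ *admissible* if
$$\|y-y^\delta\|\le\delta,\qquad \|y^\delta\|>c\delta .$$
For small $\delta$ the second condition follows from the first.

Let $B_1,\dots,B_l$ be self-adjoint operators in $X$ with $B_i\ge\gamma I$, $0<\gamma\le1$, whose domains have a dense intersection. Put $B_0=I$. For nonnegative parameters $\alpha_1,\dots,\alpha_l,\beta$, not all zero, define
$$q(x,z)=\sum_{i=1}^l\alpha_i\langle B_ix,B_iz\rangle+\beta\langle x,z\rangle,\qquad q(x)=q(x,x),$$
where terms with zero weight are omitted. The regularized solution $x$ minimizes $\Phi(x)=\|Ax-y^\delta\|^2+q(x)$, and therefore
$$q(x,g)=\langle y^\delta-Ax,Ag\rangle\qquad\text{for all } g\in D(q).\tag{2.1}$$
The *discrepancy surface* (a curve if $l=1$) consists of the parameters for which
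$$\|Ax-y^\delta\|=c\delta.\tag{2.2}$$

Along a ray from the origin we have a single-parameter method, whose discrepancy increases continuously and strictly from a value at most $\delta$ to $\|y^\delta\|$ (see [2]). Hence every ray meets the surface exactly once. The points on the coordinate axes are its *vertices*. We write $x_i$ for the solution at the vertex belonging to $B_i$, and $\beta_0$ for the parameter of $x_0$.

Let $\mathcal E_i(\delta)$ be the supremum of $\|x_i-x^\dagger\|$ over admissible data. Let $\mathcal E(\delta)$ be the supremum of $\|x-x^\dagger\|$ over admissible data and all points of the surface. An empty supremum is zero.

Put $K=\{z:\|Az-y^\delta\|\le c\delta\}$. This set contains $x^\dagger$, and $\|A(z-z')\|\le2c\delta$ for $z,z'\in K$. By (2.1) and (2.2), for $z\in K\cap D(q)$,
$$q(x,z-x)=c^2\delta^2-\langle y^\delta-Ax,y^\delta-Az\rangle\ge0.\tag{2.3}$$
Consequently,
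$$q(z-x)\le q(z,z-x),\qquad q(z-x)\le q(z)-q(x).\tag{2.4}$$
These inequalities remain valid if $q$ is multiplied by a positive number.

**Theorem 2.1.** *Let $l=1$. For any admissible data, the solution $x$ at any point of the discrepancy curve satisfies*
$$\|x-x^\dagger\|^2\le\|x_0-x^\dagger\|^2+\|x_1-x^\dagger\|^2+\frac{4c^2\delta^2}{\beta_0}.\tag{2.5}$$

*Proof.* We may assume $\alpha_1,\beta>0$. By (2.4) at the vertex $x_1$ we have $\|B_1x_1\|\le\|B_1x\|$, and so $\langle B_1x,B_1(x_1-x)\rangle\le0$. Then (2.3) with $z=x_1$ gives $\langle x,x-x_1\rangle\le0$. Using (2.1) for $x_0$, we obtain
$$\langle x-x_0,x-x_1\rangle\le\langle x_0,x_1-x\rangle=\frac{\langle y^\delta-Ax_0,A(x_1-x)\rangle}{\beta_0}\le\frac{2c^2\delta^2}{\beta_0}.$$
It remains to insert this into the identity
$$\|x-x^\dagger\|^2+\|x+x^\dagger-x_0-x_1\|^2=\|x_0-x^\dagger\|^2+\|x_1-x^\dagger\|^2+2\langle x-x_0,x-x_1\rangle.\qquad\square$$

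The last term in (2.5) is controlled by the convergence rate of $x_0$. This is a converse result in the spirit of [7, 12]. The choice of the sign of the noise in its proof follows [7].

**Lemma 2.2.** *Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(t)/t$ nonincreasing. If $\mathcal E_0(\delta)^2\le\varphi(\delta)$ for all $\delta>0$, then for any admissible data*
$$\frac{\delta^2}{\beta_0}\le\frac{9(c+1)^3}{(c-1)^2}\,\varphi(\delta).$$

*Proof.* Put $T=AA^*$ and $\rho(\beta)=\beta\|(\beta+T)^{-1}y\|$. This function is nondecreasing, and $0<\rho(\beta)<\|y\|$. The discrepancy for the penalty $\beta\|x\|^2$ and data $y^\delta$ differs from $\rho(\beta)$ by at most $\delta$.

(i) Let $s>0$ belong to the spectrum of $T$, and put $\tau=\rho(s)/(c+1)$. For $0<\epsilon<s$ let $F$ be the spectral projector of $T$ for $[s-\epsilon,s+\epsilon]$. Choose a unit vector $u\in R(F)$ with $Fy=-\|Fy\|u$.

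The data $y+\tau u$ are admissible at noise level $\tau$. Their discrepancy at $\beta=s$ is at least $c\tau$, so that for these data $\beta_0\le s$. Moreover,
$$FA(x_0-x^\dagger)=(\beta_0+T)^{-1}(\tau T+\beta_0\|Fy\|)u .$$
The right-hand side has norm at least $\tau(s-\epsilon)/(2s-\epsilon)$, while $\|FA\|\le\sqrt{s+\epsilon}$. Letting $\epsilon\to0$ we find $\mathcal E_0(\tau)^2\ge\tau^2/(4s)$. Hence
$$\rho(s)^2/s\le4(c+1)^2\varphi(\rho(s)).\tag{2.6}$$

(ii) Now let $\beta>0$ be arbitrary, and write $\rho=\rho(\beta)$. Split $r=\beta(\beta+T)^{-1}y$ as $r_-+r_+$ according to the spectral intervals $[0,\beta)$ and $[\beta,\infty)$. The exact data are admissible at noise level $\rho/c$, and for them $\beta_0=\beta$ and $r=A(x^\dagger-x_0)$. Thus $\|r_-\|^2\le\beta\varphi(\rho)$.

If $r_+\ne0$, let $s$ be the smallest point of the spectrum in $[\beta,\infty)$. Since $(\beta+t)^{-1}\le2(s+t)^{-1}$ for $t\ge s$, estimate (2.6) gives
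$$\frac{\|r_+\|}{\beta}\le\frac{2\rho(s)}{s}\le8(c+1)^2\frac{\varphi(\rho(s))}{\rho(s)}\le8(c+1)^2\frac{\varphi(\rho)}{\rho}.$$
Multiplying by $\|r_+\|\le\rho$ and adding the bound for $r_-$, we obtain
$$\rho(\beta)^2/\beta\le9(c+1)^2\varphi(\rho(\beta)).$$

(iii) For any admissible data, $(c-1)\delta\le\rho(\beta_0)\le(c+1)\delta$. In particular, $\varphi(\rho(\beta_0))\le(c+1)\varphi(\delta)$. The claim follows from (ii) with $\beta=\beta_0$. $\square$

**Theorem 2.3.** *Let $l=1$. Under the assumptions of Lemma 2.2,*
$$\mathcal E(\delta)^2\le\mathcal E_1(\delta)^2+\Big(1+\frac{36c^2(c+1)^3}{(c-1)^2}\Big)\varphi(\delta).$$
*In particular, if $\mathcal E_0(\delta)$ and $\mathcal E_1(\delta)$ are $O(\delta^\nu)$ as $\delta\to0$, where $0<\nu\le1/2$, then $\mathcal E(\delta)=O(\delta^\nu)$.*

*Proof.* Combine Theorem 2.1 and Lemma 2.2. For the last statement, (2.4) gives $\mathcal E_0\le\|x^\dagger\|$, so the lemma applies with $\varphi(t)=Ct^{2\nu}$ for a sufficiently large $C$. $\square$

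**Remark 2.4.** If $R(A)$ is not closed, the restriction $\nu\le1/2$ excludes nothing, because $\mathcal E_0(\delta)$ is never $o(\sqrt\delta)$. This classical saturation [2] can also be seen by letting $s\to0$ in step (i).

Theorem 2.3 transfers single-parameter results to the whole curve. For example, suppose that $\|Ax\|$ is equivalent to $\|B_1^{-a}x\|$ and that $x^\dagger\in D(B_1^p)\setminus D(B_1)$, with $0<p<1$ and $p\le a$. The rate $\delta^{p/(a+p)}$ holds for $x_1$ by the main theorem of [6], and for $x_0$ by part (ii) of the proof of [10, Theorem 2.1]. It therefore holds on the whole curve in this oversmoothing case as well.

## 3. Error bound for more than two parameters

The proof of Theorem 2.1 relies on the error being measured in one of the two penalty norms. For $l\ge2$ this is no longer the case on the edge joining the vertices of $B_1$ and $B_2$. To obtain a bound we require some smoothness, but still no relation between $A$ and the $B_i$.

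**Assumption A1.** For some $p\in[1,2]$ and $E>0$ we have $x^\dagger\in D(B_i^p)$ and $\|B_i^px^\dagger\|\le E$, $i=0,\dots,l$.

**Theorem 3.1.** *Let Assumption A1 hold. For any admissible data put $\varepsilon=\max_i\|x_i-x^\dagger\|$. Then the solution $x$ at any point of the discrepancy surface satisfies*
$$\|x-x^\dagger\|\le\varepsilon+\sqrt2\,\gamma^{-1}E^{1/p}\varepsilon^{1-1/p}.\tag{3.1}$$

*Proof.* As in [10], the inequality $q(x)\le q(x^\dagger)$ yields an index $i$ with positive weight such that $\|B_ix\|\le\|B_ix^\dagger\|$. Put $d=x^\dagger-x_i$. Applying (2.4) at the vertex $x_i$ with $z=x$, we get
$$\gamma^2\|x-x_i\|^2\le\|B_ix^\dagger\|^2-\|B_ix_i\|^2=2\langle B_i^px^\dagger,B_i^{2-p}d\rangle-\|B_id\|^2.\tag{3.2}$$
By the interpolation inequality and Young's inequality, the right-hand side is at most
$$2E\varepsilon^{p-1}\|B_id\|^{2-p}-\|B_id\|^2\le2(E\varepsilon^{p-1})^{2/p}.$$
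The triangle inequality gives (3.1). $\square$

**Remark 3.2.** Let $p=2$ and $\mathcal E_i(\delta)=O(\delta^\nu)$ for all $i$, with $0<\nu\le1/2$. Since $R(A^*)$ is dense, we can write $B_i^2x^\dagger=A^*w+f$ with $\|f\|$ arbitrarily small. The right-hand side of (3.2) is then at most $2\|f\|\varepsilon+4c\|w\|\delta$. Hence $\mathcal E(\delta)=o(\delta^{\nu/2})$, and any matching lower bound must contain a factor tending to zero.

The next theorem shows that the exponent in (3.1) is optimal, and that smoothness beyond $p=2$ does not improve it.

**Theorem 3.3.** *Let $l\ge2$ and $p\ge1$. The largest $\theta$ for which the conditions*
$$x^\dagger\in D(B_i^p),\qquad\mathcal E_i(\delta)=O(\delta^\nu),\qquad i=0,\dots,l,\tag{3.3}$$
*imply $\mathcal E(\delta)=O(\delta^{\theta\nu})$, for all problems of Section 2 and all $\nu\in(0,1/2]$, is*
$$\theta=\min\{1-1/p,\ 1/2\}.$$
*For every $0<p<1$ there is a problem satisfying (3.3) with some $\nu>0$ for which $\limsup_{\delta\to0}\mathcal E(\delta)=\infty$.*

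The proof rests on two constructions and is completed at the end of the next section.

## 4. Examples with three regularization parameters

Both examples use the sequence $b_1=4$, $b_{k+1}=2^{b_k}$. Every power of $b_k$ is negligible compared with every positive power of $b_{k+1}$. In the estimates $k$ is sufficiently large, and $C$ denotes positive constants independent of $k$, $\delta$ and the data.

### 4.1. First and second derivative penalties

Let $X=L^2(0,\pi)$, $\phi_n(t)=\sqrt{2/\pi}\,\sin nt$ and $B\phi_n=n\phi_n$. Take $B_1=B$ and $B_2=B^2$. Then $\|B_1x\|=\|x'\|$ and $\|B_2x\|=\|x''\|$, with zero boundary values for $x$.

**Theorem 4.1.** *Let $x^\dagger=\phi_1+\phi_2+\phi_3$ and $0<\nu<1/2$. There is a compact injective operator $A:X\to\ell^2$ with the following properties.*

1. *$\mathcal E_i(\delta)=O(\delta^\nu)$ for $i=0,1,2$.*
2. *Along a sequence $\delta\to0$, for all admissible data, the discrepancy surface contains a point with positive parameters at which*
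$$\|x-x^\dagger\|\ge\frac{\delta^{\nu/2}}{\ln(1/\delta)}.$$

We first construct $A$. Write $[x,z]=\langle Bx,Bz\rangle$ and $\|x\|_1=\|Bx\|\ge\|x\|$. If $z$ is a sine polynomial, then $[x,z]=\langle x,B^2z\rangle$ makes sense for all $x\in X$. The functions $\psi_n=\phi_n/n$ form an orthonormal basis of $D(B)$ with respect to $[\cdot,\cdot]$.

In $X_0=\operatorname{span}\{\phi_1,\phi_2,\phi_3\}$ choose a $[\cdot,\cdot]$-orthonormal basis $e,e',e''$ with
$$e=(-13\phi_1+16\phi_2-3\phi_3)/\sqrt{1274}.$$
Then
$$\langle x^\dagger,e\rangle=\langle B^4x^\dagger,e\rangle=0,\qquad\omega:=[x^\dagger,e]=24/\sqrt{1274}\in(0,1).\tag{4.1}$$
For $k\ge1$ let $X_k$ be spanned by $\psi_{2k+3},\psi_{b_k},\psi_{2b_k}$. In these coordinates put
$$h_k=\frac{(0,1,1)}{\sqrt2},\qquad w_k=\frac{(1,1,-1)}{\sqrt3},\qquad g_k=\frac{(2,-1,1)}{\sqrt6}.$$
This is a $[\cdot,\cdot]$-orthonormal basis of $X_k$, and $(2b_k)^{-1}\le\|h_k\|\le b_k^{-1}$. Let $H$ consist of all $h_k$ and of those $\psi_n$ that lie in none of $X_0,X_1,\dots$. The elements of $H$ are orthogonal in both inner products.

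Set $\mu=2/\nu>4$ and $t_k=1/(kb_k)$. Define $Ax\in\ell^2$ as the sequence with the components
$$[x,e'],\qquad[x,e''],\qquad[x,e]-\sum_{j\ge1}t_j[x,h_j],$$
$$\|\chi\|^{\mu-1}[x,\chi]\quad(\chi\in H),\qquad t_k[x,g_k],\quad t_{k+1}[x,w_k]\quad(k\ge1).\tag{4.2}$$

On $X_k$, $k\ge1$, we have $\|B^2z\|\le2b_k\|z\|_1$. Hence the orthogonal series $\sum t_jB^2h_j$ converges in $X$, and all functionals in (4.2) are bounded on $X$, with square summable norms. Thus $A$ is a Hilbert–Schmidt operator. If $Ax=0$, all Fourier coefficients of $x$ vanish, so $A$ is injective.

The operator almost annihilates $v_k=h_k+t_ke$ and $w_k$:
$$\|Av_k\|\le b_k^{1-\mu},\qquad\|Aw_k\|=t_{k+1}.\tag{4.3}$$
The first derivative penalty will produce an error along $v_k$, which is harmless because $\|v_k\|$ is small. Adding the second derivative penalty transfers part of this error to $w_k$, which has a slowly oscillating component. To make this precise, put
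$$q^{(k)}(x,z)=\langle x,z\rangle+[x,z]+b_k^{-2}\langle B^2x,B^2z\rangle .$$

**Lemma 4.2.** *Let $q$ be $[\cdot,\cdot]$ or $q^{(k)}$, and let $z_k=a_kv_k+a_k'w_k$ be the $q$-orthogonal projection of $x^\dagger$ onto $\operatorname{span}\{v_k,w_k\}$. Then $|a_k|,|a_k'|\le t_k$. If $k$ is large and $\delta\ge b_k^{-\mu}$, the solution $x$ given by the discrepancy principle on the ray of $q$ satisfies*
$$\|x^\dagger-x-z_k\|\le Cb_{k-1}^{\mu/2}\sqrt\delta .$$

*Proof.* The form $q$ is diagonal in the basis $(\psi_n)$. It dominates $\|\cdot\|_1^2$, and it is at most $6\|\cdot\|_1^2$ on $X_0\oplus X_k$. By (4.1),
$$q(x^\dagger,v_k)=\omega t_k,\qquad q(x^\dagger,w_k)=0.\tag{4.4}$$
Therefore $a_k^2+a_k'^2\le\|z_k\|_1^2\le q(z_k)=\omega t_ka_k$, which gives $|a_k|,|a_k'|\le\|z_k\|_1\le t_k$.

By (4.3), $\|Az_k\|\le2b_k^{-\mu}/k\le(c-1)\delta$. Thus $\bar x=x^\dagger-z_k$ belongs to $K$, and we use it as an auxiliary element, as in [6]. For $d=\bar x-x$ we have $\|Ad\|\le2c\delta$ and, by (2.4), $\|d\|_1^2\le q(\bar x,d)$.

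Only the component of $d$ in $X_0\oplus X_k$ contributes to $q(\bar x,d)$. This component equals
$$[d,h_k]v_k+[d,w_k]w_k+\big([d,e]-t_k[d,h_k]\big)e+[d,e']e'+[d,e'']e''+[d,g_k]g_k .$$
The functional $q(\bar x,\cdot)$ vanishes at $v_k$ and $w_k$. Its modulus is at most $C$ at $e,e',e''$, and $|q(\bar x,g_k)|=|q(z_k,g_k)|\le6t_k$. In view of (4.2),
$$\|d\|_1^2\le C\Big(\|Ad\|+\sum_{j\ne k}t_j\,|[d,h_j]|\Big).$$
For $j<k$ use $|[d,h_j]|\le(2b_j)^{\mu-1}\|Ad\|$, and for $j>k$ use $|[d,h_j]|\le\|d\|_1$. This yields
$$\|d\|_1^2\le C\big(b_{k-1}^\mu\delta+t_{k+1}\|d\|_1\big).$$
Since $t_{k+1}^2\le b_k^{-\mu}\le\delta$, the lemma follows. $\square$

*Proof of Theorem 4.1.* (i) *The vertices $x_0$ and $x_2$.* For $i=0,2$, it follows from (4.1) that $\langle B_i^2x^\dagger,d\rangle$ is a fixed linear combination of $[d,e']$ and $[d,e'']$. Taking $d=x^\dagger-x_i$ and using (2.4), we get $\|d\|^2\le C\|Ad\|\le C\delta$.

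(ii) *The vertex $x_1$ for $b_k^{-\mu}\le\delta\le b_k^{-1/2}$.* Apply Lemma 4.2 with $q=[\cdot,\cdot]$. Since $[v_k,w_k]=0$, we have $a_k'=0$, and
$$\|z_k\|\le t_k(b_k^{-1}+t_k)\le2b_k^{-2}\le2\delta^\nu .$$
Moreover, $b_{k-1}\le2\log_2(1/\delta)$. As $\nu<1/2$, it follows that $\|x_1-x^\dagger\|\le C\delta^\nu$.

(iii) *The vertex $x_1$ for $b_{k+1}^{-1/2}\le\delta\le b_k^{-\mu}$.* Put $d=x^\dagger-x_1$. By (2.4),
$$\|d\|_1^2\le\langle B^2x^\dagger,d\rangle\le C\|d\|.\tag{4.5}$$
Decompose $d=d_0+d_H+d'+d''$ orthogonally with respect to $[\cdot,\cdot]$. Here $d_0\in X_0$, and $d_H$ is the part along $H$. The term $d'$ is the part along $g_j$ ($j\le k$) and $w_j$ ($j<k$), and $d''$ is the part along the remaining $g_j,w_j$.

By (4.2), $\|d'\|\le\|Ad\|/t_k\le Cb_k^2\delta\le C\sqrt\delta$.

Let $\alpha$ be the parameter of $x_1$. From $c^2\delta^2\le\Phi(x^\dagger)\le\delta^2+\alpha\|x^\dagger\|_1^2$ we get $\alpha\ge\delta^2/C$. Since $[x_1,d'']=-\|d''\|_1^2$, equation (2.1) gives
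$$\alpha\|d''\|_1^2\le c\delta\|Ad''\|\le c\delta\,t_{k+1}\|d''\|_1 .$$
As $t_{k+1}\le\delta^2$, we conclude that $\|d''\|\le C\delta$.

Next, $t_j\le2\|h_j\|/j$. The first three components in (4.2) and the Cauchy–Schwarz inequality therefore give
$$\|d_0\|\le C\delta+\sum_jt_j|[d,h_j]|\le C(\delta+\|d_H\|).$$
Finally, with $s=1/(\mu-1)$, Hölder's inequality and (4.5) show that
$$\|d_H\|=\Big(\sum_{\chi\in H}\|\chi\|^2[d,\chi]^2\Big)^{1/2}\le\|Ad\|^s\|d\|_1^{1-s}\le C\delta^s\|d\|^{(1-s)/2}.$$
Altogether, $\|d\|\le C\sqrt\delta+C\delta^s\|d\|^{(1-s)/2}$. Since $2s/(1+s)=\nu$, we obtain $\|d\|\le C\delta^\nu$. The intervals in (ii) and (iii) cover all small $\delta$, so the first statement is proved.

(iv) *An interior point.* Take $\delta=b_k^{-\mu}$ and $q=q^{(k)}$. In the basis $\psi_{2k+3},\psi_{b_k},\psi_{2b_k}$, the matrix of $q$ tends to $\operatorname{diag}(1,2,5)$. Hence the $q$-Gram matrix of $v_k,w_k$ tends to
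$$\begin{pmatrix}7/2&-\sqrt{3/2}\\-\sqrt{3/2}&8/3\end{pmatrix}.$$
By (4.4), $a_k'/t_k\to\frac6{47}\sqrt{3/2}\,\omega>0$. Therefore
$$\|z_k\|\ge|\langle z_k,\phi_{2k+3}\rangle|=\frac{|a_k'|}{\sqrt3\,(2k+3)}\ge\frac1{Ck^2b_k}=\frac{\delta^{\nu/2}}{Ck^2}.$$
The remainder in Lemma 4.2 is at most $Cb_{k-1}^{\mu/2}b_k^{-2}$, which is of smaller order. Since $k^2=o(\ln(1/\delta))$, the second statement follows. $\square$

### 4.2. Solutions of low smoothness and divergence

In the second example the two additional penalties are equivalent, and the unfavourable point is the one with equal parameters.

**Theorem 4.3.** *Let $0<r\le2$ and $0<\nu\le r/12$. There is a problem in $X=Y=\ell^2$, with $l=2$ and equivalent norms $\|B_1\cdot\|$, $\|B_2\cdot\|$, which has the following properties.*

1. *Conditions (3.3) hold for all $0<p<r$.*
2. *Along a sequence $\delta\to0$, for all admissible data, the solution at the point $\alpha_1=\alpha_2=\beta$ of the discrepancy surface satisfies*
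$$\|x-x^\dagger\|\ge C^{-1}\delta^{\nu(r-1)/(r-\nu)}.$$

*Proof.* Write $x\in\ell^2$ as a sequence of blocks $(\xi_k,\eta_k,\zeta_k)\in\mathbb R^3$. Put
$$\varepsilon_k=b_k^{-r},\qquad\delta_k=\varepsilon_k^{1/\nu}\le b_k^{-12},\qquad\sigma_k=\delta_k/\varepsilon_k\le b_k^{-10},\qquad\kappa=\frac2{c-1}.$$
Let $x^\dagger$ have the blocks $(\varepsilon_k,0,0)$, and let $A$ act on the $k$-th block as $\operatorname{diag}(1,\sigma_k,\sigma_k)$. Define $B_i$ through $q_i(x)=\|B_ix\|^2$, where $q_0(x)=\|x\|^2$ and
$$q_1(x)=\sum_k\big(b_k^2\xi_k^2+b_k^2(\eta_k-\xi_k)^2+\zeta_k^2\big),\qquad q_2(x)=\sum_k\big(b_k^2\xi_k^2+b_k^2\eta_k^2+(\zeta_k-b_k\eta_k)^2\big).$$
Thus $q_1$ pulls $\eta_k$ towards $\xi_k$, while $q_2$ pulls $\zeta_k$ towards $b_k\eta_k$. Both forms lie between $1/3$ and $3$ times $\sum(b_k^2\xi_k^2+b_k^2\eta_k^2+\zeta_k^2)$. In particular, $B_i$ has norm at most $\sqrt3\,b_k$ on the $k$-th block, and $x^\dagger\in D(B_i^p)$ for $p<r$.

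(i) *An auxiliary element.* Let $q$ be one of $q_0$, $q_1$, $q_2$, $q_0+q_1+q_2$, and let $x$ be the solution given by the discrepancy principle on its ray. Let $\bar x$ agree with $x^\dagger$ in the blocks $j<k$ and vanish in the blocks $j>k$. Take $(\varepsilon_k,\bar\eta,\bar\zeta)$ as its $k$-th block, with $\bar\eta,\bar\zeta$ chosen to minimize $q$. In the four cases $(\bar\eta,\bar\zeta)$ equals, respectively,
$$(0,0),\qquad(\varepsilon_k,0),\qquad(0,0),\qquad\frac{b_k^2\varepsilon_k}{8b_k^2+3}\,(3,b_k).\tag{4.6}$$

Suppose that $\bar x\in K$, and put $d=\bar x-x$. The blocks $j<k$ contribute at most $Cb_{k-1}^2\sigma_{k-1}^{-1}\|Ad\|\le Cb_k^2\delta$ to $q(\bar x,d)$. By the choice of $\bar\eta,\bar\zeta$, the contribution of the $k$-th block involves only the first coordinate of that block of $d$. It is therefore at most $Cb_k^2\|Ad\|$. Now (2.4) gives
$$\|x-\bar x\|\le Cb_k\sqrt\delta.\tag{4.7}$$

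(ii) *The vertices for $\kappa\delta_k\le\delta\le b_k^{-4}$.* In the first three cases of (4.6),
$$\|\bar x-x^\dagger\|\le2\varepsilon_k,\qquad\|A(\bar x-x^\dagger)\|\le\delta_k+2\varepsilon_{k+1}\le(c-1)\delta .$$
Hence (4.7) applies, and $\|x_i-x^\dagger\|\le2\delta_k^\nu+C\delta^{1/4}\le C\delta^\nu$.

(iii) *The vertices for $b_{k+1}^{-4}\le\delta\le\kappa\delta_k$.* The error of $x_i$ in the first $k$ blocks is at most $2c\delta/\sigma_k=2c\delta\,\delta_k^{\nu-1}\le C\delta^\nu$. The coordinates of $x_i$ in the remaining blocks satisfy
$$\|(\xi_j)_{j>k}\|\le2c\delta+2\varepsilon_{k+1}.$$

Let $\lambda$ be the parameter of $x_i$. Evaluating $\Phi$ at the truncation of $x^\dagger$ to its first $k+1$ blocks, we find
$$c^2\delta^2\le(\delta+2\varepsilon_{k+2})^2+C\lambda b_{k+1}^2 .$$
Since $\varepsilon_{k+2}=o(\delta)$, this gives $\lambda\ge\delta^2/(Cb_{k+1}^2)$.

Let $g$ vanish in the first $k$ blocks. For $j>k$ let its blocks be $(0,\eta_j-\xi_j,\zeta_j)$ if $i=1$, and $(0,\eta_j,\zeta_j)$ otherwise. Then $q_i(x_i,g)=q_i(g)$, and (2.1) yields $\lambda\|g\|^2/3\le c\delta\sigma_{k+1}\|g\|$. Hence
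$$\|g\|\le Cb_{k+1}^{-8}/\delta\le C\delta .$$
The error in the blocks $j>k$ is therefore at most $C(\delta+\varepsilon_{k+1})$, and $\varepsilon_{k+1}=\delta_{k+1}^\nu\le\delta^\nu$. Together with (ii) this proves the first statement.

(iv) *Equal parameters.* Take $q=q_0+q_1+q_2$ and $\delta=\kappa b_k\delta_k=\kappa b_k^{1-r/\nu}$. By (4.6),
$$\|A(\bar x-x^\dagger)\|\le b_k\delta_k+2\varepsilon_{k+1}\le(c-1)\delta,\qquad\bar\zeta\ge b_k\varepsilon_k/9 .$$
Thus (4.7) applies. Since $\sqrt\delta\le Cb_k^{-11/2}=o(\varepsilon_k)$, we conclude that
$$\|x-x^\dagger\|\ge\tfrac1{10}\,b_k^{1-r}=\tfrac1{10}\,(\delta/\kappa)^{\nu(r-1)/(r-\nu)}.\qquad\square$$

*Proof of Theorem 3.3.* The stated exponent is valid by Theorem 3.1, applied with $\min\{p,2\}$. For the remaining claims it suffices to take $l=2$, since a penalty may be repeated.

If $p\ge2$, Theorem 4.1 excludes every $\theta>1/2$. If $1\le p<2$ and $\theta>1-1/p$, choose $r\in(p,2]$ close to $p$ and $\nu\in(0,r/12]$ small, so that $(r-1)/(r-\nu)<\theta$. Then Theorem 4.3 excludes $\theta$. If $0<p<1$, apply Theorem 4.3 with $p<r<1$, for which its lower bound tends to infinity. $\square$

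**Remark 4.4.** These examples do not contradict [10, Theorem 4.1]. They show that for three or more parameters its link and source conditions cannot be replaced by the single-parameter rates they imply, whereas by Theorem 2.3 they can for two. The operators $A$ were built for this purpose, and the lower bounds hold along sequences of noise levels. We do not know whether the same loss occurs for standard integral operators such as those tested in [10].
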